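\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}

\title{A short proof of the $L^2$ error bound for physics-informed\\
soft policy iteration via relative entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the $L^2$ error bound of Kim, Cho, Kim and Kim for
physics-informed policy iteration applied to exploratory
Hamilton--Jacobi--Bellman equations. The difference between a learned value
function and the optimal one solves a linear equation whose source is the PDE
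residual minus a relative entropy. Jensen's inequality bounds this entropy, and
one integration by parts gives a contraction when the discount rate exceeds an
explicit threshold. No auxiliary value functions or uniform bounds on the
iterates are needed, and convergence of exact policy iteration follows as a
special case. An example shows that the original statement must be read as
accounting for errors outside the computational domain, or as including
boundary data. An appendix extends the bound to every positive discount rate.
\end{abstract}

\section{Introduction}
Entropy-regularized stochastic control leads to the exploratory
Hamilton--Jacobi--Bellman (HJB) equation \citep{wang2020}. Soft policy iteration
(PI) solves this equation by alternating a softmax update with a linear elliptic
problem. When neural networks carry out both steps, each step makes an error,
and it is important to know whether these errors build up.

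\citet[Theorem~2]{kim2025} address this question for physics-informed neural
networks (PINNs). For a sufficiently large discount rate, they bound the distance
from the $n$th learned value $\tilde v^n$ to the optimal value $V$ on a ball
$\X$ by
\begin{equation}\label{eq:goal}
\|\tilde v^n-V\|_{L^2(\X)}\le C(r+q)+C_\X\kappa^n,\qquad \kappa\in(0,1),
\end{equation}
where $r$ is the policy error and $q$ is the residual error. Their proof passes
through two auxiliary sequences, the exact iterates and the exact values of the
learned policies. It combines an energy estimate, uniform two-sided bounds on
the policies, a Lipschitz estimate for the softmax map, a stability lemma for
policy evaluation, and the convergence theorem for exact PI. The policy bounds
and the convergence theorem rest on the regularity theory of \citet{tran2025}
and \citet{ma2024}.

Comparing an iterate directly with $V$ is a known strategy. For exact PI,
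\citet[Theorem~3.2]{tran2025} do so with an exponentially weighted energy
estimate, after proving uniform Schauder bounds, and \citet{ma2024} do so with
Bismut--Elworthy--Li formulas. Stability of inexact PI on a finite horizon was
studied by \citet{kerimkulov2020}. Two recent finite-horizon results are closest
to this note. \citet[Theorem~3.6]{yang2026} give a direct energy argument for
unregularized problems on a torus, assuming that the defect in the Hamiltonian
is small. \citet{jiao2026} treat the regularized problem using the Gibbs
identity and gradient estimates for transition densities, assuming uniform
bounds on residuals and Kullback--Leibler (KL) errors. In \eqref{eq:goal},
however, the policy error is an $L^2$ distance between densities, and it has to
be carried through the entropy term.

In this note we keep the direct comparison and the exponential weight from these
works. The step we add is to bound the KL divergence of the learned policy from
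the \emph{optimal} policy by the $L^2$ policy error and the previous gradient
error (Lemma~\ref{lem:kl}). Only one fixed density then needs a lower bound, so
the a priori estimates on the iterates become unnecessary.

The note makes three contributions:
\begin{itemize}
\item We prove \eqref{eq:goal} for large discount rates from two elementary
inequalities, with explicit constants (Theorem~\ref{thm:main}).
\item We identify a necessary correction. If $r$ and $q$ are measured only on
$\X$ and nothing is imposed on or beyond $\partial\X$, then \eqref{eq:goal} is
false (Proposition~\ref{prop:example}). Our proof applies both to whole-space
errors and to errors on $\X$ with exact boundary data.
\item By a separate argument, we remove the restriction on the discount rate in
the whole-space setting (Theorem~\ref{thm:all}).
\end{itemize}

\section{Problem setup}
\subsection{Exploratory HJB equations}
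Let the control set $U$ be a compact subset of a Euclidean space, with Lebesgue
measure $|U|>0$. A policy is a jointly measurable family $\pi(x,\cdot)$,
$x\in\R^d$, of probability densities on $U$. The data are a drift $b(x,u)$, a
reward $\ell(x,u)$, a covariance $\Sigma(x)=\sigma(x)\sigma(x)^\top$, a discount
rate $\rho>0$ and a temperature $\lambda>0$. We use the standing hypotheses of
\citet{kim2025}.

\begin{assumption}\label{ass:data}
We have $\Sigma\succeq C_0^{-1}I_d$. The functions $b$ and $\ell$ are
measurable, and $b(\cdot,u)$, $\ell(\cdot,u)$, $\sigma$ are bounded in
$C_b^2(\R^d)$ uniformly in $u$.
\end{assumption}

With $f(x,u,p):=b(x,u)\cdot p+\ell(x,u)$, the soft Hamiltonian and the softmax
density are
\[
H(x,p):=\lambda\log\int_U e^{f(x,u,p)/\lambda}\de u,
\qquad
\Phi(x,p)(u):=\frac{e^{f(x,u,p)/\lambda}}{\int_U e^{f(x,u',p)/\lambda}\de u'}.
\]
We usually omit $x$. The optimal value $V$ is the solution in $C_b^2(\R^d)$ of
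\begin{equation}\label{eq:hjb}
N[V]=0,\qquad N[v]:=\rho v-\tfrac12\tr(\Sigma D^2v)-H(\nabla v);
\end{equation}
see \citet[Section~3]{ma2024} for its well-posedness. Since $\nabla V$ is
bounded, the optimal policy satisfies
\begin{equation}\label{eq:m}
\Phi(\nabla V)\ge m:=|U|^{-1}
e^{-2(\beta\|\nabla V\|_\infty+\|\ell\|_\infty)/\lambda},
\qquad \beta:=\sup_{x,u}|b(x,u)|.
\end{equation}

\paragraph{Notations.}
Let $\X:=\{|x|\le R\}$ and $\langle x\rangle:=(1+|x|^2)^{1/2}$. For
$\alpha\in(0,1]$, to be chosen later, set
\[
\varphi(x):=e^{-\alpha\langle x\rangle},\qquad
\|g\|:=\|\varphi g\|_{L^2(\R^d)}.
\]
Then
\begin{equation}\label{eq:norms}
e^{-1-R}\|g\|_{L^2(\X)}\le\|g\|\le\|g\|_{L^2(\R^d)}.
\end{equation}
Let $\mathcal C$ be the space of $C^2$ functions on $\R^d$ that grow at most
polynomially, together with their first and second derivatives. It contains
$C_b^2(\R^d)$ and all feedforward networks with $\tanh$ or SiLU activations.
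Finally, write
\[
A_cw:=\rho w-\tfrac12\tr(\Sigma D^2w)-c\cdot\nabla w,
\qquad
k:=\beta+\tfrac12\|\dv\Sigma\|_\infty+\alpha\|\Sigma\|_\infty,
\]
where $(\dv\Sigma)_j=\sum_i\partial_i\Sigma_{ij}$ and matrices carry the operator
norm.

\subsection{Policy iteration scheme}
The evaluation residual of a function $v$ under a policy $\pi$ is
\[
\mathcal R_\pi[v]:=\rho v-\tfrac12\tr(\Sigma D^2v)
-\int_U\bigl(f(x,u,\nabla v)-\lambda\log\pi\bigr)\pi\de u.
\]
Exact soft PI sets $\pi^n=\Phi(\nabla v^{n-1})$ and solves
$\mathcal R_{\pi^n}[v^n]=0$. The map $v\mapsto\mathcal R_\pi[v]$ is affine. Its
linear part is $A_{b^\pi}$, where $b^\pi:=\int_U b\,\pi\de u$ satisfies
$|b^\pi|\le\beta$. Substituting $f=H+\lambda\log\Phi$ gives the classical Gibbs
identity \citep[cf.][Lemma~3.1]{jiao2026}:
\begin{equation}\label{eq:gibbs}
\mathcal R_\pi[v]=N[v]+\lambda\,\KL\bigl(\pi\,|\,\Phi(\nabla v)\bigr),
\qquad
\KL(\pi\,|\,\pi'):=\int_U\pi\log\frac{\pi}{\pi'}\de u\ge0.
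\end{equation}

We need one inequality for the linear part and one for the entropy. The first is
the usual energy inequality, arranged so that the drift is never differentiated.

\begin{lemma}[Energy inequality]\label{lem:energy}
If $w\in\mathcal C$ and $c$ is a measurable vector field with $|c|\le\beta$, then
\[
\rho\|w\|^2+\frac1{2C_0}\|\nabla w\|^2
\le\bigl(\|A_cw\|+k\|\nabla w\|\bigr)\|w\|.
\]
\end{lemma}

\begin{proof}
Integrate by parts. The weight decays exponentially, so there is no contribution
from infinity, and
\[
\int\varphi^2wA_cw
=\rho\|w\|^2+\frac12\int\varphi^2\,\nabla w\cdot\Sigma\nabla w
+\int\varphi^2w\,
\bigl(\tfrac12\dv\Sigma-\alpha\Sigma\nabla\langle x\rangle-c\bigr)\cdot\nabla w.
\]
The vector in parentheses has length at most $k$. Ellipticity and the
Cauchy--Schwarz inequality finish the proof.
\end{proof}

The second inequality takes the place of the policy bounds, the softmax Lipschitz
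estimate and the policy stability lemma. It starts from the standard bound
$\KL\le\log(1+\chi^2)$ \citep[see][]{gibbs2002}.

\begin{lemma}[Entropy inequality]\label{lem:kl}
Fix $x$ and $p$, and suppose that $\Phi(p)\ge m_0>0$ on $U$. For every
$p'\in\R^d$ and every probability density $\pi\in L^2(U)$,
\[
\lambda\,\KL\bigl(\pi\,|\,\Phi(p)\bigr)
\le2\beta|p'-p|+\frac{2\lambda}{\sqrt{m_0}}\|\pi-\Phi(p')\|_{L^2(U)}.
\]
\end{lemma}

\begin{proof}
Put $t:=\beta|p'-p|/\lambda$ and $s:=\|\pi-\Phi(p')\|_{L^2(U)}/\sqrt{m_0}$.
Replacing $p$ by $p'$ multiplies the numerator and the denominator of $\Phi$ by
factors in $[e^{-t},e^t]$. Hence $\Phi(p')\le e^{2t}\Phi(p)$, and so
$\int_U\Phi(p')^2/\Phi(p)\de u\le e^{2t}$. Jensen's inequality for the measure
$\pi\de u$, followed by the triangle inequality, gives
\[
\KL\bigl(\pi\,|\,\Phi(p)\bigr)
\le2\log\Bigl\|\frac{\pi}{\sqrt{\Phi(p)}}\Bigr\|_{L^2(U)}
\le2\log(e^t+s)\le2t+2s.\qedhere
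\]
\end{proof}

\section{Physics-informed policy iteration}
The method of \citet{kim2025} starts from $\tilde v^0=v^0$. At step $n\ge1$ it
fits a policy $\tilde\pi^n$ to $\Phi(\nabla\tilde v^{n-1})$, and then trains
$\tilde v^n$ to make the residual under $\tilde\pi^n$ small. The analysis depends
on the training only through the errors
\[
r_n(x):=\|\tilde\pi^n(x,\cdot)-\Phi(x,\nabla\tilde v^{n-1}(x))\|_{L^2(U)},
\qquad
q_n:=\mathcal R_{\tilde\pi^n}[\tilde v^n].
\]

\subsection{Error estimates}
\begin{assumption}[Learning errors]\label{ass:learn}
Each $\tilde v^n$ belongs to $\mathcal C$, and the numbers
$r:=\sup_{n\ge1}\|r_n\|$ and $q:=\sup_{n\ge1}\|q_n\|$ are finite.
\end{assumption}

The growth bounds on $\tilde v^n$ may depend on $n$ in any way. By
\eqref{eq:norms}, the results below remain true if $r$ and $q$ are defined with
the $L^2(\R^d)$ norm.

\begin{theorem}[$L^2$ error]\label{thm:main}
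Let Assumption~\ref{ass:data} hold and let
\begin{equation}\label{eq:rho}
\rho>\frac{C_0}{2}\Bigl(3\beta+\tfrac12\|\dv\Sigma\|_\infty\Bigr)^2.
\end{equation}
Put $\mu:=\sqrt{2\rho/C_0}$ and fix $\alpha\in(0,1]$ so small that
$\eta:=\mu-k-2\beta>0$. Under Assumption~\ref{ass:learn},
\[
\|\tilde v^n-V\|_{L^2(\X)}\le C(r+q)+C_\X\kappa^n\qquad\text{for all }n\ge0.
\]
Here $\kappa\in(0,1)$ and $C$ depend only on the data, $\alpha$ and $R$, while
$C_\X$ also depends on $v^0$.
\end{theorem}

\begin{proof}
Let $e_n:=\tilde v^n-V$, $A_n:=A_{b^{\tilde\pi^n}}$ and
$E_n:=\max\{\frac\rho\mu\|e_n\|,\|\nabla e_n\|\}$. By \eqref{eq:gibbs} and
$N[V]=0$,
\[
A_ne_n=\mathcal R_{\tilde\pi^n}[\tilde v^n]-\mathcal R_{\tilde\pi^n}[V]
=q_n-\lambda\,\KL\bigl(\tilde\pi^n\,|\,\Phi(\nabla V)\bigr).
\]
Lemma~\ref{lem:kl} with $p=\nabla V$, $p'=\nabla\tilde v^{n-1}$ and the lower
bound \eqref{eq:m} therefore gives
\[
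\|A_ne_n\|\le2\beta E_{n-1}+\delta,\qquad\delta:=q+2\lambda r/\sqrt m.
\]
Now take $w=e_n$ in Lemma~\ref{lem:energy}. Its left side is at least
$\rho\|e_n\|^2$, and at least $\mu\|\nabla e_n\|\|e_n\|$ by the
arithmetic--geometric mean inequality. Thus it is at least $\mu E_n\|e_n\|$.
Dividing by $\|e_n\|$, we obtain
\[
(\mu-k)E_n\le2\beta E_{n-1}+\delta,
\]
which also holds trivially when $e_n=0$. Since $\mu-k=2\beta+\eta$, induction
yields
\[
E_n\le\kappa^nE_0+\frac\delta\eta,\qquad\kappa:=\frac{2\beta}{2\beta+\eta}<1.
\]
(If $\beta=0$, any $\kappa\in(0,1)$ may be used instead.) By \eqref{eq:norms},
\[
\|\tilde v^n-V\|_{L^2(\X)}
\le e^{1+R}\,\frac\mu\rho
\Bigl(\frac{q+2\lambda r/\sqrt m}{\eta}+\kappa^nE_0\Bigr).\qedhere
\]
\end{proof}

The case $r=q=0$ is the exponential convergence of exact PI, with the same $C_\X$
and $\kappa$. These are therefore constants for the exact iteration, as in the
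original statement, and that convergence theorem has been proved along the way.

\section{Comparison with the original statement}\label{sec:compare}
\subsection{Where the errors are measured}
\citet{kim2025} assume that $b=0$ outside $\X$ and that $r_n,q_n\in L^2(\R^d)$,
but define $r$ and $q$ with $L^2(\X)$ norms. Their proof applies a whole-space
energy estimate on $\X$, with no boundary term. The next example shows that this
step uses an unstated hypothesis.

\begin{proposition}\label{prop:example}
There are data satisfying Assumption~\ref{ass:data}, with $b=0$ outside $\X$,
such that the following holds for every $\rho>0$. Some sequence
$(\tilde v^n,\tilde\pi^n)$ with $\tilde v^n\in C_b^2$ has $r_n\equiv0$,
$0\le q_n\in L^2(\R^d)$ and $q_n=0$ on $\X$, while
$\|\tilde v^n-V\|_{L^2(\X)}$ is a positive constant.
\end{proposition}

\begin{proof}
Take $d=1$, $\X=[-1,1]$, $U=[0,1]$, $\Sigma=2$, $\ell=0$, and a nonzero smooth
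drift $b=b(x)$ supported in $\X$. Then $\Phi\equiv1$ and $V=0$. Let $g\ge0$ be
smooth, nonzero and supported in $[2,3]$. The equation $\rho w-w''-bw'=g$ has the
$C_b^2$ solution $w(x)=\mathbb E_x\int_0^\infty e^{-\rho t}g(X_t)\de t$, where
$\mathrm dX_t=b(X_t)\de t+\sqrt2\de W_t$. This diffusion visits every open
interval with positive probability, so $w>0$ everywhere. Set $\tilde v^n=w$ and
$\tilde\pi^n\equiv1$ for all $n$. Then $r_n=0$ and $q_n=g$.
\end{proof}

Thus \eqref{eq:goal} cannot hold on the strength of errors in $\X$ alone. Our
proof covers each of the following ways of completing the statement.
\begin{enumerate}
\item[(i)] The errors are measured in $L^2(\R^d)$, as in the original energy
estimate. This is contained in Theorem~\ref{thm:main}.
\item[(ii)] The errors vanish outside $\X$, so that restricting to $\X$ loses
nothing. Then (i) gives \eqref{eq:goal} with the original $L^2(\X)$ norms.
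\item[(iii)] For $n\ge1$, either $\tilde v^n$ and $V$ agree on $\partial\X$, or
their conormal derivatives do. Take $\|\cdot\|=\|\cdot\|_{L^2(\X)}$ and
$\alpha=0$. The boundary term in Lemma~\ref{lem:energy} vanishes for $w=e_n$, and
the same proof gives \eqref{eq:goal} with the original $L^2(\X)$ norms.
\end{enumerate}
Our indexing of $r_n$ follows the original proof. If $\tilde\pi^n$ is instead
compared with $\Phi(\nabla\tilde v^n)$, as the wording of the original
Assumption~3 suggests, then $E_n$ replaces $E_{n-1}$ in our recursion and
$E_n\le\delta/\eta$ follows at once.

\subsection{The size of the discount rate}
\citet{kim2025} require $\rho$ to be so large that a product
$\gamma=L_\Phi\tilde C_\rho$ of two stability constants is less than one. The
factor $L_\Phi$ presupposes a uniform bound $\tilde L$ on the gradients of the
iterates. Condition \eqref{eq:rho} involves only $b$ and $\Sigma$.

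To compare the two conditions, suppose that $|U|=1$ and that their coefficient
bound $C_1$ is at least one. Their formulas then give
$L_\Phi\ge2\beta\sqrt d/\lambda$ and $\tilde C_\rho\ge\lambda\sqrt{C_0/\rho}$, so
$\gamma<1$ forces $\rho>4dC_0\beta^2$. Their energy estimate has no term for
derivatives of $\Sigma$. When these derivatives vanish, \eqref{eq:rho} reads
$\rho>\frac92C_0\beta^2$, which is the weaker requirement for all $d\ge2$. We do
not claim such an ordering for all data. Any discount rate that satisfies
$\gamma<1$ but not \eqref{eq:rho} is covered, in settings (i) and (ii), by the
following result.

\begin{theorem}[Arbitrary discount rate]\label{thm:all}
Let Assumption~\ref{ass:data} hold with $b=0$ outside $\X$, and let $\rho>0$ be
arbitrary. Fix $\alpha$ sufficiently small, depending only on the data. If
Assumption~\ref{ass:learn} holds and $|\nabla\tilde v^n|\le\tilde L$ on $\X$ for
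all $n$, then the conclusion of Theorem~\ref{thm:main} holds, with $C$ also
depending on $\tilde L$.
\end{theorem}

Appendix~\ref{app:all} proves this from the monotonicity of PI and a textbook
solvability theorem for linear equations. Neither is used in
Theorem~\ref{thm:main}.

\section{Discussion}
\paragraph{Why the proof is shorter.}
Changing the policy changes the averaged drift, the averaged reward and the
entropy. Estimating the three changes separately calls for bounds on both
policies and on the value gradient. At the optimal value they add up to a single
relative entropy, whose reference density does not depend on $n$. This is the
differential form of the performance-gap identity
\citep[see][Corollary~3.1]{jiao2026}, and Lemma~\ref{lem:kl} turns it into a
closed recursion.

\paragraph{Hypotheses that are not needed.}
Theorem~\ref{thm:main} does not use compact support of $b$, a bound on its
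divergence, pointwise bounds or smoothness of the learned policies, or uniform
gradient bounds for the learned values. Its proof also bounds the gradient error.

\paragraph{Limitations.}
The diffusion is uncontrolled and uniformly elliptic. As in the original theorem,
$r$ and $q$ are integral norms, and relating them to losses at finitely many
collocation points is a separate problem.

\appendix
\section{Proof of Theorem~\ref{thm:all}}\label{app:all}
We use the following linear result \citep[Theorem~11.6.2]{krylov2008}. Let $a$ be
a bounded, uniformly continuous, uniformly elliptic symmetric matrix field. Let
$c_1$ and $c_0$ be bounded and measurable, with $c_0\ge\varepsilon>0$. Then
$Bz:=c_0z-\tr(aD^2z)-c_1\cdot\nabla z$ is a bijection from $W^{2,2}(\R^d)$ onto
$L^2(\R^d)$. The norm of $B^{-1}$ is bounded in terms of $d$, $a$, $\varepsilon$
and the bounds on $c_0$ and $c_1$.

\begin{lemma}\label{lem:onesided}
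For every $\rho>0$ and all sufficiently small $\alpha$, there is $K$ such that
\[
\|w^\pm\|\le K\|(A_cw)^\pm\|,\qquad\text{and hence}\qquad\|w\|\le K\|A_cw\|,
\]
for all $w\in\mathcal C$ and all measurable $c$ with $|c|\le\beta$.
\end{lemma}

\begin{proof}
The operator $Bz:=\varphi A_c(z/\varphi)$ has the form above, with $a=\Sigma/2$,
$c_1=c+\alpha\Sigma\nabla\langle x\rangle$ and
$c_0=\varphi A_c(1/\varphi)=\rho+O(\alpha)$, uniformly in $x$ and $c$. Take
$\alpha$ so small that $c_0\ge\rho/2$. Then $B^{-1}$ is bounded on $L^2(\R^d)$ by
a constant $K$ independent of $c$.

We check that $B^{-1}$ preserves nonnegativity. For $T$ large, testing
$(B+T)z\ge0$ against $z^-$ and integrating by parts gives $z^-=0$, so
$(B+T)^{-1}$ has this property. The inverses $(B+t)^{-1}$ are uniformly bounded
for $0\le t\le T$. Hence the series
$(B+t-\tau)^{-1}=\sum_{j\ge0}\tau^j(B+t)^{-j-1}$, with a fixed small $\tau>0$,
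carries the property from $t=T$ to $t=0$ in finitely many steps.

Since $\varphi w\in W^{2,2}(\R^d)$, it follows that
$\varphi w^\pm\le B^{-1}\bigl(\varphi(A_cw)^\pm\bigr)$. Taking norms proves the
lemma.
\end{proof}

We now follow the HJB residuals $N_n:=N[\tilde v^n]$ and the increments
$h_n:=\tilde v^n-\tilde v^{n-1}=e_n-e_{n-1}$. \citet{miao2026} uses monotonicity
and these two quantities to prove convergence of exact PI on a finite horizon.
Here they give a rate in the presence of errors. Put $\delta:=r+q$, and let $C$
denote constants depending only on the data, $\alpha$ and $\tilde L$. Since
$|\nabla_pH|\le\beta$, for any $v,w\in\mathcal C$ there is a measurable $c$ such
that
\begin{equation}\label{eq:mean}
N[v]-N[w]=A_c(v-w),\qquad|c|\le\beta.
\end{equation}

\paragraph{Increments control residuals.}
We have $|b\cdot\nabla\tilde v^{n-1}|\le\beta\tilde L$ on $\R^d\times U$, so
$\Phi(\nabla\tilde v^{n-1})$ has a uniform positive lower bound. By
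\eqref{eq:gibbs} and Lemma~\ref{lem:kl} with $p=p'=\nabla\tilde v^{n-1}$,
\begin{equation}\label{eq:incr}
A_nh_n=-N_{n-1}+\xi_n,\qquad
\xi_n:=q_n-\lambda\,\KL\bigl(\tilde\pi^n\,|\,\Phi(\nabla\tilde v^{n-1})\bigr),
\qquad\|\xi_n\|\le C\delta.
\end{equation}
Applying \eqref{eq:mean} to $\tilde v^n$ and $\tilde v^{n-1}$ gives
$N_n=\xi_n+(b^{\tilde\pi^n}-c)\cdot\nabla h_n$, so
$\|N_n\|\le C\delta+2\beta\|\nabla h_n\|$. Lemma~\ref{lem:energy} gives
\[
\|\nabla h_n\|^2\le2C_0\bigl(\|N_{n-1}\|+C\delta+k\|\nabla h_n\|\bigr)\|h_n\|.
\]
By Young's inequality there is $K_1=K_1(\beta,k,C_0)\ge1$ such that
\begin{equation}\label{eq:res}
\|N_n\|^2\le\tfrac12\|N_{n-1}\|^2+K_1\|h_n\|^2+C\delta^2\qquad(n\ge1).
\end{equation}

\paragraph{Monotonicity controls increments.}
For $n\ge1$, \eqref{eq:gibbs} gives $N_n\le q_n$, and \eqref{eq:mean} gives
$N_n=A_ce_n$ for some $|c|\le\beta$. By Lemma~\ref{lem:onesided},
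\begin{equation}\label{eq:apost}
\|e_n\|\le K\|N_n\|,\qquad\|e_n^+\|\le C\delta.
\end{equation}
For $n\ge2$, \eqref{eq:incr} gives $A_nh_n\ge\xi_n-q_{n-1}$, and therefore
$\|h_n^-\|\le C\delta$. Since $e_nh_n\le e_n^+|h_n|+|e_n|h_n^-$, we obtain
\begin{equation}\label{eq:mono}
\|e_n\|^2+\|h_n\|^2-\|e_{n-1}\|^2=2\int\varphi^2e_nh_n
\le C\delta\bigl(\|e_n\|+\|e_{n-1}\|\bigr)\qquad(n\ge2).
\end{equation}

\paragraph{Contraction.}
Let $Y_n:=\|N_n\|^2+K_1\|e_n\|^2$ and $\theta:=1/(8+8K_1K^2)$. By
\eqref{eq:apost}, $\frac12\|N_n\|^2\ge4\theta Y_n$. Adding $K_1$ times
\eqref{eq:mono} to \eqref{eq:res} cancels $\|h_n\|^2$ and leaves
\[
Y_n\le(1-4\theta)Y_{n-1}+C\delta\bigl(\sqrt{Y_n}+\sqrt{Y_{n-1}}+\delta\bigr)
\qquad(n\ge2).
\]
By Young's inequality, $(1-\theta)Y_n\le(1-3\theta)Y_{n-1}+C\delta^2$. With
$\kappa^2:=(1-3\theta)/(1-\theta)\in(0,1)$, this gives
$Y_n\le\kappa^{2(n-1)}Y_1+C\delta^2$ for $n\ge1$.

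Finally, \eqref{eq:incr} and Lemma~\ref{lem:onesided} give
$\|h_1\|\le K(\|N_0\|+C\delta)$. By \eqref{eq:res} and \eqref{eq:apost},
$Y_1\le K_2\|N_0\|^2+C\delta^2$, where $K_2$ depends only on $K$ and $K_1$. Since
$\|e_n\|^2\le Y_n$, \eqref{eq:norms} yields \eqref{eq:goal} for $n\ge1$.
Enlarging $C_\X$ covers $n=0$. \qed

\medskip
For exact PI we have $\xi_n=0$, so the bound $\tilde L$ is not needed. The same
$C_\X$ and $\kappa$ therefore bound the error of the exact iteration for every
$\rho>0$.

\end{document}
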